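# Spare Items Make Learning to Select-Rank Easier

Claude

*Autonomous unpublished manuscript*

## Abstract

An online platform selects $K$ of $N$ items for each user and then orders them. In the select-rank bandit of Wang et al. (2024), every item has its own position effect, and the regret bound grows with $N$. We ask whether having to select really makes ranking harder, and show that it can make ranking much easier. Consider linear responses, items drawn independently from an explicit prior, and a sufficiently rich finite set of user types. With $m=N-K\le\varepsilon K$ spare items, the optimal Bayesian regret at every horizon $T$ is
$$\tilde\Theta\Big(\min\Big\{K\sqrt T,\ \frac{K^3}{m+1}\Big\}\Big).$$
Enlarging the catalog by a small constant fraction thus divides the long-run regret by about $K$, although the added items are as unknown as the others. Upper Confidence Ranking attains this rate. If user types are one-hot encoded instead, the gain disappears. The upper bound follows from an instance-dependent guarantee that holds for all $N\ge K$.

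## 1 Introduction

Streaming services and online stores must decide which items to show and where to put them. Position matters more for some items than for others, and these sensitivities have to be learned from feedback. Wang et al. (2024) model this with one position coefficient per item. Their algorithm, Upper Confidence Ranking (UCR), has regret $\tilde O(d\sqrt{NKT})$. They treat both pure ranking ($N=K$) and joint selection and ranking ($N>K$), and their bound suggests that the first is the easier case.

There is a reason to doubt this. To separate an item's position effect from its intrinsic quality, the platform must show it in different positions. With linear responses and $N=K$, the best order is the same for every user, so each informative move costs reward. With spare items, different users get different selections. Whenever one item replaces another, all items between them shift by one slot. The optimal policy may therefore run the necessary experiment by itself.

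We determine how much this is worth. Our contributions are as follows:

- We bound the regret of UCR on each instance. The bound divides each item's gap terms by one plus its *mobility*, the variation in its optimal position that no affine function of the context explains.
- We prove that optimal selection with $m$ spare items produces mobility of order $m$, up to logarithms. Hence UCR has Bayesian regret $\tilde O(\min\{K\sqrt T,K^3/(m+1)\})$.
- We prove a matching lower bound for all algorithms. For affinely independent user types, we show that the optimal rate stays at $\tilde\Theta(\min\{K\sqrt T,K^3\})$ over the same range of $m$.

### 1.1 Related Works

Worst-case rates for online ranking increase with the catalog size (Lattimore et al., 2018; Wang et al., 2024). Recently, Chen et al. (2026) obtained the minimax rate $\tilde\Theta(\sqrt{KNT})$ for multinomial logit choice with arbitrary item–position effects. Gap-dependent bounds also miss the effect studied here. For example, the semi-bandit bound $O(\sum_e K\log T/\Delta_e)$ of Kveton et al. (2015) is at least of order $K^4$ in our setting, because $\Omega(K)$ item–position pairs have gap $O(K^{-2})$. Lai (1987) and Atsidakou et al. (2023) obtain polylogarithmic Bayesian regret by integrating gaps over a prior. We follow that route, but must also control the mobilities and their correlation with the gaps.

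Diverse contexts can replace exploration (Bastani et al., 2021), and many arms can rescue a greedy policy (Bayati et al., 2020). Closest to our upper bound, Hao et al. (2020) and Papini et al. (2021) obtain bounded regret when the optimal actions span the feature space. We borrow their idea that a low-regret algorithm inherits the information of the optimal policy. Their spanning condition always fails here, since the item with the largest position effect is only ever shown in one slot by the optimal policy. We know of no earlier result in which the optimal regret of a ranking problem falls polynomially with the number of items.

Existing variation in ranks has been used to estimate position bias offline (Agarwal et al., 2019; Aslanyan and Porwal, 2019; Friedberg et al., 2022). Those works take the variation as given, whereas we calculate how much of it optimal selection creates. Finally, confounding between a slope and an intercept is familiar from dynamic pricing. Our lower bound adapts the uninformative-price construction of Broder and Rusmevichientong (2012); see also Keskin and Zeevi (2014).

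## 2 Problem Setup

There are $K\ge2$ positions and $N=K+m$ items. In round $t\in[T]$ the platform observes a context $X_t$. It chooses a set $S_t$ of $K$ items and a bijection $\sigma_t:S_t\to[K]$.

**Assumption 1 (User Types).** The contexts are i.i.d. with support a finite set $\mathcal X$ of unit vectors in $\mathbb R^d$.

We call $\mathcal X$ *rich* if every closed half-space whose boundary passes through the origin contains at least $d+3$ of its points.

**Example.** The vertices of a regular decagon in $\mathbb R^2$ are rich. The one-hot types $e_1,\dots,e_d$ are affinely independent.

Throughout, $L=\log(NT)$. Constants $c,C>0$ depend only on $d$ and the context distribution, and may change from line to line.

### 2.1 User Satisfaction Model

Item $j$ has an unknown parameter $\theta_j=(\alpha_j,\gamma_j,\beta_j)\in\mathbb R^{d+2}$. We call $\alpha_j$ its *slope*. Shown in position $k$ to user $x$, it returns an observed outcome with mean
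$$\mu_j(x,k)=\alpha_jz(k)+b_j(x),\qquad b_j(x)=\gamma_j+\beta_j^\top x,\qquad z(k)=\frac{k-(K+1)/2}{K},$$
and independent $\mathcal N(0,1)$ noise. This is the Gaussian case of the response model of Wang et al. (2024), with an item intercept as in their revenue example.

### 2.2 Reward Structure and Prior

The reward of an action $(S,\sigma)$ is $\sum_{j\in S}\mu_j(x,\sigma(j))$, and its *loss* is its shortfall from the best action for $x$. The regret $R_T$ is the total loss over $T$ rounds. An instance is *generic* if its slopes are distinct and each $x\in\mathcal X$ has a unique best action. We write $S^*(x)$ for the set that action shows, and call the other items *dropped*.

**Assumption 2 (Random Catalog).** All the $\alpha_j,\gamma_j,\beta_j$ are independent. The $\alpha_j$ and $\gamma_j$ are uniform on $[0,1]$, and $\beta_j$ has density proportional to $e^{-\|\beta\|}$.

Under this prior the instance is almost surely generic. The Bayesian regret is $\mathrm{BR}_T=\mathbb E R_T$.

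## 3 Upper Confidence Ranking

We use UCR with ridge regression in place of its random initialization phase. Let $\phi(x,k)=(z(k),1,x)$. With sums over the rounds before $t$ in which $j$ was shown, and $Y$ its outcome, set
$$V_{t,j}=I+\sum\phi\phi^\top,\qquad \hat\theta_{t,j}=V_{t,j}^{-1}\sum\phi Y,$$
$$U_{t,j}(k)=\hat\theta_{t,j}^\top\phi(X_t,k)+\xi\|\phi(X_t,k)\|_{V_{t,j}^{-1}}.$$
UCR fills all positions by a maximum weight matching with weights $U_{t,j}(k)$. Its only tuning parameter is $\xi$.

## 4 Main Result on Cumulative Regret

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and $\mathcal X$ is rich or affinely independent. Let $v=m+1$ in the first case and $v=1$ in the second. There are constants $\varepsilon,K_0,C_0>0$, depending only on $d$ and the context distribution, such that the following holds for all $K\ge K_0$, $0\le m\le\varepsilon K$ and $T\ge1$.*

*(a) UCR with $\xi=C_0L$ satisfies*
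$$\mathrm{BR}_T\le CL^6\min\{K\sqrt T,\ K^3/v\}.$$

*(b) Every algorithm, even one that knows the prior, satisfies*
$$\mathrm{BR}_T\ge \frac{c}{\log K}\min\{K\sqrt T,\ K^3/v\}.$$

**Corollary 2.** *For rich $\mathcal X$ and $T\ge K^4$, the optimal Bayesian regret is $\tilde\Theta(K^3)$ when $N=K$, and $\tilde\Theta(K^2)$ when $N=K+\lfloor\varepsilon K\rfloor$.*

In both cases the regret is measured against the best list from the whole catalog.

Part (a) rests on a bound that needs no prior. For a generic instance, let
$$n_j(x)=1+\#\{i\in S^*(x):\alpha_i<\alpha_j\}.$$
This is the optimal position of $j$ whenever $j\in S^*(x)$. For $\mathcal Y\subseteq\mathcal X$, put
$$q_j(\mathcal Y)=\min_{\ell\text{ affine}}\sum_{x\in\mathcal Y}\big(n_j(x)-\ell(x)\big)^2 .$$
The *mobility* of $j$ is $q_j=q_j(\{x:j\in S^*(x)\})$.

Let $G_i(x)$ be the smallest loss of an action that disagrees with $S^*(x)$ about whether to show $i$, with $G_i(x)=\infty$ if $m=0$. Define
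$$\rho_0=\sum_{x\in\mathcal X}\sum_{i=1}^N\frac1{G_i(x)},\qquad \rho_j=\sum_{i\ne j}\frac1{|\alpha_i-\alpha_j|}.$$

**Theorem 3.** *Under Assumption 1, fix any $N\ge K$ and any generic instance. If $\xi\ge\max_j\|\theta_j\|+C\sqrt L$, then with probability at least $1-(NT)^{-4}$, UCR satisfies both $R_T\le C\xi N\sqrt{LT}$ and*
$$R_T\le C\xi LN+C\xi^2L\,\Gamma,\qquad \Gamma=\sum_{j=1}^N\frac{K\rho_j+N\rho_0}{1+q_j}.$$

**Remark.** We have not optimized $\varepsilon$ or the logarithmic factors. Theorem 1 does not address nonlinear links, continuous contexts, other priors, or catalogs much larger than $K$.

### 4.1 Proof Sketch of Theorem 1

The argument has three steps. Complete proofs are in Appendix A.

**Step (i): moving an item is costly, and one item has little influence on the rest.** Fix $x$, and let $F(S)$ be the best reward obtainable with the set $S$.

**Lemma 4.** *The following hold for generic instances.*

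*(a) The best order of $S$ is by increasing slope, and*
$$F(S)=\sum_{j\in S}b_j(x)+\frac1{2K}\sum_{\{i,j\}\subset S}|\alpha_i-\alpha_j|.$$

*(b) If $(S,\sigma)$ has loss $\Delta$, then $|S\setminus S^*(x)|^2\le\rho_0\Delta/2$. Moreover, there are $\Delta_j\ge0$ with $\sum_j\Delta_j\le2\Delta$ such that*
$$(\sigma(j)-n_j(x))^2\le2K\rho_j\Delta_j+\rho_0\Delta\qquad(j\in S).$$

*(c) Changing the parameters of one item changes $S^*(x)$ by at most one exchange. If $\alpha_j$ is unchanged, $n_j(x)$ therefore changes by at most $2$.*

*(d) If the slopes lie in $[0,1]$, $i\in S^*(x)$ and $i'\notin S^*(x)$, then $b_{i'}(x)\le b_i(x)+1/2$.*

The next lemma is the isolation argument of Mulmuley et al. (1987). It shows that $\rho_0$ and $\rho_j$ are typically $\tilde O(K)$.

**Lemma 5.** *For $m\ge1$ there is a threshold $\tau_i(x)$, not depending on $(\gamma_i,\beta_i)$ and $\frac12$-Lipschitz in $\alpha_i$, such that $i$ is dropped exactly when $b_i(x)<\tau_i(x)$, and $G_i(x)=|b_i(x)-\tau_i(x)|$.*

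*Under Assumption 2, for $0<\zeta<1/2$ and conditionally on all parameters except $\gamma_i$,*
$$\mathbb P(G_i(x)\le\zeta)\le2\zeta,\qquad \mathbb E\,\frac1{G_i(x)\vee\zeta}\le C\log\frac1\zeta .$$
*The same bounds hold for $|\alpha_i-\alpha_j|$, conditionally on all parameters except $\alpha_i$.*

**Step (ii): selection moves items by about $\sqrt m$ slots.** Theorem 3 involves inverse mobilities, so a lower bound on the variance is not enough. We prove a small-ball estimate using Sperner's theorem, in the manner of Erdős (1945). The difficulty is that re-optimizing the list could undo the effect of a random perturbation. Lemma 4(b) shows that it undoes at most half.

**Proposition 6.** *In the setting of Theorem 1, let $\mathcal X$ be rich and $\mathcal X_j=\{x\in\mathcal X:\beta_j^\top x\ge0\}$. Then*
$$\mathbb E\,\frac1{1+q_j(\mathcal X_j)}\le\frac{C\log^2K}{m+1}.$$

**Step (iii): selection moves items no further than that.** The lower bound tilts an item's response line about its typical position. The next proposition shows that a low-regret algorithm cannot detect the tilt.

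**Proposition 7.** *In the setting of Theorem 1, let $f(u,x)=\#\{i\notin S^*(x):\alpha_i<u\}$. Then $\nu(u)=\mathbb Ef(u,x)$ does not depend on $x$ and is $2m$-Lipschitz. Moreover, $\operatorname{Var}f(u,x)\le Cm$.*

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Agarwal, A., Zaitsev, I., Wang, X., Li, C., Najork, M., and Joachims, T. Estimating position bias without intrusive interventions. *WSDM*, 2019.
- Aslanyan, G. and Porwal, U. Position bias estimation for unbiased learning-to-rank in eCommerce search. *SPIRE*, 2019.
- Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C., and Sanghavi, S. Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*, 2023.
- Bastani, H., Bayati, M., and Khosravi, K. Mostly exploration-free algorithms for contextual bandits. *Management Science*, 2021.
- Bayati, M., Hamidi, N., Johari, R., and Khosravi, K. Unreasonable effectiveness of greedy algorithms in multi-armed bandit with many arms. *NeurIPS*, 2020.
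- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Broder, J. and Rusmevichientong, P. Dynamic pricing under a general parametric choice model. *Operations Research*, 2012.
- Chen, X., Dai, S., Lyu, J., and Zhou, Y. Learning in position-aware multinomial logit bandits: From multiplicative to general position effects. arXiv:2605.17238, 2026.
- Erdős, P. On a lemma of Littlewood and Offord. *Bull. AMS*, 1945.
- Friedberg, R., Rajkumar, K., et al. Causal estimation of position bias in recommender systems using marketplace instruments. arXiv:2205.06363, 2022.
- Hao, B., Lattimore, T., and Szepesvári, C. Adaptive exploration in linear contextual bandit. *AISTATS*, 2020.
- Keskin, N. B. and Zeevi, A. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 2014.
- Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
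- Lai, T. L. Adaptive treatment allocation and the multi-armed bandit problem. *Annals of Statistics*, 1987.
- Lattimore, T., Kveton, B., Li, S., and Szepesvári, C. TopRank: A practical algorithm for online stochastic ranking. *NeurIPS*, 2018.
- Mulmuley, K., Vazirani, U., and Vazirani, V. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- Papini, M., Tirinzoni, A., Restelli, M., Lazaric, A., and Pirotta, M. Leveraging good representations in linear contextual bandits. *ICML*, 2021.
- Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- Wang, J., Dong, P., Jin, Y., Zhan, R., and Zhou, Z. Adaptively learning to select-rank in online platforms. *ICML*, 2024. arXiv:2406.05017.

## Appendix A Omitted Technical Proofs

For any algorithm, let $R^{(j)}$ be the sum over rounds of the numbers $\Delta_j$ in Lemma 4(b). Then
$$\sum_jR^{(j)}\le2R_T,\qquad D_j:=\sum_{t:\,j\in S_t}\big(\sigma_t(j)-n_j(X_t)\big)^2\le2K\rho_jR^{(j)}+\rho_0R_T.\tag{1}$$

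### A.1 Proof of Theorem 3

Let $p$ be the smallest probability of a user type. By Lemma 8(a) and Chernoff's bound, both of the following hold with probability at least $1-(NT)^{-4}$:

- $\|\hat\theta_{t,j}-\theta_j\|_{V_{t,j}}\le\xi$ for all $t$ and $j$;
- for $CL\le t\le T$, every type has arrived at least $pt/2$ times before round $t$.

We argue deterministically on this event.

Put $e_{t,j}(k)=U_{t,j}(k)-\mu_j(X_t,k)$. Let $I_{t,j}=\min\{y^\top V_{t,j}y:y_1=1\}$, which equals $1/(V_{t,j}^{-1})_{11}$. The Cauchy–Schwarz and triangle inequalities give
$$0\le e_{t,j}(k)\le2\xi\|\phi(X_t,k)\|_{V_{t,j}^{-1}},\qquad |e_{t,j}(k)-e_{t,j}(k')|\le\frac{2\xi|k-k'|}{K\sqrt{I_{t,j}}}.\tag{2}$$
Since UCR maximizes the total index, $R_T\le\sum_j\sum_tE_{t,j}$, where
$$E_{t,j}=\mathbf 1\{j\in S_t\}\,e_{t,j}(\sigma_t(j))-\mathbf 1\{j\in S^*(X_t)\}\,e_{t,j}(n_j(X_t)).$$
By (2) and Lemma 8(a), every set $\mathcal T$ of rounds satisfies
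$$\sum_{t\in\mathcal T}E_{t,j}\le C\xi\sqrt{L|\mathcal T|}.\tag{3}$$
Taking $\mathcal T=[T]$ proves the first bound.

Let $M_j$ count the rounds in which $j$ belongs to exactly one of $S_t$ and $S^*(X_t)$. We claim that
$$\sum_tE_{t,j}\le C\xi\sqrt{L\Big(L+M_j+\frac{D_j}{1+q_j}\Big)}.\tag{4}$$
At most $M_j+D_j$ of the terms are nonzero, so (3) gives (4) when $q_j\le1$.

Suppose $q_j>1$. Let block $r$ consist of the $r$-th arrival of each type $x$ with $j\in S^*(x)$. Call a completed block *good* if $j$ is shown throughout it and it contributes at most $q_j/4$ to $D_j$. At most $M_j+4D_j/q_j$ completed blocks are not good.

In a good block, the vector of positions given to $j$ is at distance at least $\sqrt{q_j}/2$ from every affine function of the context. The block therefore adds at least $q_j/(4K^2)$ to $y^\top V_{t,j}y$ whenever $y_1=1$. Hence
$$I_{t,j}\ge\frac{ptq_j}{16K^2}\qquad\text{for }t>t_j:=C(L+M_j+D_j/q_j).$$
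Apply (3) to the rounds $t\le t_j$ and to the rounds counted by $M_j$. By (2), the remaining rounds contribute at most
$$C\xi\sum_{t:\,j\in S_t}\frac{|\sigma_t(j)-n_j(X_t)|}{\sqrt{tq_j}}\le C\xi\sqrt{LD_j/q_j}.$$
This proves (4).

We now sum over $j$. The item with the largest slope has mobility zero, so $\Gamma\ge N\rho_0$. Lemma 4(b) gives $\sum_jM_j\le\rho_0R_T$, and thus $\sum_j\sqrt{M_j}\le\sqrt{\Gamma R_T}$. By (1) and Cauchy–Schwarz,
$$\sum_j\sqrt{\frac{D_j}{1+q_j}}\le\sqrt{4R_T\sum_j\frac{K\rho_j}{1+q_j}}+\sqrt{R_T\sum_j\frac{N\rho_0}{1+q_j}}\le3\sqrt{\Gamma R_T}.$$
Therefore $R_T\le C\xi LN+C\xi\sqrt{L\Gamma R_T}$. Solving for $R_T$ finishes the proof. ∎

### A.2 Proof of Theorem 1(a)

Set $\zeta=(NT)^{-6}$ and take $C_0$ large. Outside an event of probability $C(NT)^{-4}$, the hypothesis and conclusions of Theorem 3 hold, and all $G_i(x)$ and $|\alpha_i-\alpha_j|$ exceed $\zeta$. Since $\mathbb ER_T^2\le C(NT)^2$, the exceptional event contributes $O(1)$ to $\mathrm{BR}_T$. The $K\sqrt T$ bound follows.

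For the other bound we construct variables $W_j\ge1/(1+q_j)$. In the affinely independent case, take $W_j=1$.

In the rich case, let $\mathcal H$ be the event that for every $x$, at least $m$ items have $\beta_i^\top x\le-2$. For small $\varepsilon$, Chernoff's bound gives $\mathbb P(\mathcal H^c)\le Ce^{-cK}$. On $\mathcal H$, item $j$ is selected at every $x\in\mathcal X_j$. Otherwise one of those $m$ items would be selected, contradicting Lemma 4(d). We may therefore take
$$W_j=\frac1{1+q_j(\mathcal X_j)}+\mathbf 1_{\mathcal H^c}.$$
In both cases $\mathbb EW_j\le CL^2/v$, using Proposition 6 in the rich case.

Next we decouple $W_j$ from the gaps. The quantity $\sqrt{q_j(\mathcal X_j)}$ is the distance from $(n_j(x))_{x\in\mathcal X_j}$ to a subspace determined by $\beta_j$. By Lemma 4(c), resampling one $\gamma_i$, or one $\alpha_i$ with $i\ne j$, changes this distance by at most $2\sqrt{|\mathcal X|}$. It does not affect $\mathcal H$. So the resampled variable $W_j'$ satisfies $W_j\le CW_j'$.

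Since $W_j'$ does not depend on the original value of the resampled coordinate, Lemma 5 gives
$$\mathbb E\frac{W_j}{G_i(x)\vee\zeta}\le CL\,\mathbb EW_j,\qquad \mathbb E\frac{W_j}{|\alpha_i-\alpha_j|\vee\zeta}\le CL\,\mathbb EW_j .$$
Summing, the expectation of $\Gamma$ off the exceptional event is at most $CK^3L^3/v$. Theorem 3 now gives $\mathrm{BR}_T\le CL^6K^3/v$. ∎

### A.3 Proof of Theorem 1(b)

Regret is nondecreasing in $T$. It thus suffices to prove $\mathrm{BR}_T\ge cK\sqrt T/\log K$ for $T\le c_1K^4/v^2$.

Put $\delta=c_0T^{-1/4}$. We choose $c_0$ small, then $c_1$ small in terms of $c_0$, and then $K_0$ large. In particular $K\delta\ge c_0c_1^{-1/4}$ is as large a constant as we wish.

**A predictor of the position.** Fix $j$. Let $f^{(j)}$ be the function $f$ of Proposition 7 for the instance in which $\theta_j$ is replaced by an independent copy. We regard this copy as an extra coordinate of $\theta$ that does not affect outcomes. By Lemma 4(c), $|f-f^{(j)}|\le2$.

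Let $g(u,x)=\nu(u)$ in the rich case and $g=f^{(j)}$ in the affinely independent case. Define
$$\ell_j(u,x)=1+\#\{i\ne j:\alpha_i<u\}-g(u,x).$$
This function does not depend on $\theta_j$. In both cases it agrees on $\mathcal X$ with an affine function of $x$ whose coefficients are $O(K)$. Since $n_j(x)=1+\#\{i\ne j:\alpha_i<\alpha_j\}-f(\alpha_j,x)$, Proposition 7 gives
$$\mathbb E\big(n_j(x)-\ell_j(\alpha_j,x)\big)^2\le Cv.\tag{5}$$

**The alternative instance.** Write $z(\ell_j(\alpha_j,x))=a_0+a^\top x$ with $|a_0|+\|a\|\le C$. Obtain $\theta'$ from $\theta$ by setting
$$\theta_j'=(\alpha_j+\delta,\ \gamma_j-\delta a_0,\ \beta_j-\delta a).$$
This changes $\mu_j(x,k)$ by $\delta(k-\ell_j(\alpha_j,x))/K$. Call $\theta$ *eligible* if $\alpha_j',\gamma_j'\in[0,1]$ and
$$\ell_j(\alpha_j+\delta,x)-\ell_j(\alpha_j,x)\ge K\delta/4\qquad\text{for all }x\in\mathcal X.\tag{6}$$

Given $\alpha_j\le1-\delta$, the count in $\ell_j$ increases by a $\mathrm{Bin}(N-1,\delta)$ variable. This is at least $K\delta/2$ with probability at least $0.9$. By Proposition 7 and Markov's inequality, $g$ increases by more than $K\delta/4$ at some $x$ with probability at most $8\varepsilon|\mathcal X|$. For small $c_0$ and $\varepsilon$, the eligible set therefore has prior mass at least $1/2$.

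**No algorithm tracks both predictors.** Let $\mathcal E_j(\theta)$ be the set of histories in which $j$ is shown at least $T/2$ times and
$$\Xi_j:=\sum_{t:\,j\in S_t}\big(\sigma_t(j)-\ell_j(\alpha_j,X_t)\big)^2\le\frac{TK^2\delta^2}{200}.$$
For eligible $\theta$, the sets $\mathcal E_j(\theta)$ and $\mathcal E_j(\theta')$ are disjoint. This follows from (6) and the triangle inequality, since $2/\sqrt{200}<1/(4\sqrt2)$.

Let $\eta_t$ be the change in the mean of the outcome of $j$ in round $t$, with $\eta_t=0$ if $j$ is not shown. Let $\epsilon_t$ be the corresponding noise under $\theta$. The likelihood ratio of the histories is
$$\Lambda=\frac{d\mathbb P_{\theta'}}{d\mathbb P_\theta}=\exp\Big(\sum_t\eta_t\epsilon_t-\frac12\sum_t\eta_t^2\Big).$$
On $\mathcal E=\mathcal E_j(\theta)$ we have $\sum\eta_t^2\le T\delta^4\le1$. Also $\exp(-\sum\eta_t\epsilon_t-\frac12\sum\eta_t^2)$ has mean one under $\theta$. Hence
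$$\mathbb P_\theta(\mathcal E)^2\le\mathbb E_\theta[\Lambda\mathbf 1_{\mathcal E}]\;\mathbb E_\theta[\Lambda^{-1}\mathbf 1_{\mathcal E}]\le e\,\mathbb P_{\theta'}(\mathcal E).$$

Say that $\theta$ *fails* if $\mathbb P_\theta(\mathcal E_j(\theta))<0.9$. As $0.81/e>0.1$, for each eligible $\theta$ at least one of $\theta,\theta'$ fails.

The map $\theta\mapsto\theta'$ is a shear followed by a translation, so it is injective and preserves Lebesgue measure. On the eligible set it changes the prior density by a factor of at most $e^{C\delta}\le2$. Thus $1/2\le3\,\mathbb P(\theta\text{ fails})$, and
$$\mathbb P\big(\mathcal E_j(\theta)^c\big)\ge1/60.\tag{7}$$

**Conclusion.** Let $J$ be an independent uniform item. Each round omits $m$ items, so $J$ is shown fewer than $T/2$ times with probability at most $2\varepsilon$.

Apply Lemma 5 with $\zeta=K^{-3}$, together with (1), (5) and Markov's inequality. With probability at least $0.995$, all of the following hold:
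$$\rho_0,\rho_J\le CK\log K,\qquad R_T\le C\,\mathrm{BR}_T,\qquad R^{(J)}\le C\,\mathrm{BR}_T/K,$$
$$\sum_t\big(n_J(X_t)-\ell_J(\alpha_J,X_t)\big)^2\le CvT.$$
By (1), they imply $\Xi_J\le CK\log K\cdot\mathrm{BR}_T+CvT$.

Take $\varepsilon$ so small that $2\varepsilon+0.005<1/60$. By (7), with positive probability this upper bound holds while $\Xi_J>TK^2\delta^2/200$. Therefore
$$\frac{c_0^2K^2\sqrt T}{200}\le CK\log K\cdot\mathrm{BR}_T+CvT.$$
Finally $vT\le\sqrt{c_1}K^2\sqrt T$, so the last term can be absorbed into the left side when $c_1$ is small. ∎

### A.4 Proof of Lemma 4

(a) We have $\sigma(j)-(K+1)/2=\frac12\sum_{i\in S}\operatorname{sign}(\sigma(j)-\sigma(i))$. The reward is therefore
$$\sum_{j\in S}b_j(x)+\frac1{2K}\sum_{\{i,j\}\subset S}(\alpha_j-\alpha_i)\operatorname{sign}(\sigma(j)-\sigma(i)).$$
This proves (a). It also shows that each pair placed against the order of its slopes costs $|\alpha_i-\alpha_j|/K$. Call such a pair *inverted*.

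(b) Write $S^*=S^*(x)$ and $h=|S\setminus S^*|$. Consider the best matchings of $S^*$ and of $S$ to the positions. Their symmetric difference consists of alternating cycles and paths. Both matchings cover all positions, so the endpoints of the paths are exactly the $2h$ items of $S\triangle S^*$.

Switching the optimal matching along one component gives a feasible action. The losses of these actions are nonnegative and sum to $F(S^*)-F(S)$. The loss of a path is at least $G_i(x)$ for each of its two endpoints $i$. Hence $\sum_{i\in S\triangle S^*}G_i(x)\le2\Delta$, and Cauchy–Schwarz gives $(2h)^2\le2\rho_0\Delta$.

Let $\iota_j$ be the number of inverted pairs containing $j$, and let $\Delta_j$ be their total cost. Then $\sum_j\Delta_j\le2\Delta$, and Cauchy–Schwarz gives $\iota_j^2\le K\rho_j\Delta_j$. The claim follows from $|\sigma(j)-n_j(x)|\le\iota_j+h$.

(c) Take the symmetric difference of the optimal matchings before and after the change. A component avoiding the changed item has the same weights in both instances. By uniqueness, each of its two alternating halves would then be strictly heavier than the other. So there is at most one component.

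(d) Replacing $i$ by $i'$ in the same position changes the reward by at least $b_{i'}(x)-b_i(x)-1/2$. ∎

### A.5 Proof of Lemma 5

Let $\tau_i(x)$ be the best reward without $i$, minus the best reward with $i$ when $b_i(x)$ is set to zero. The stated properties of $\tau_i$ follow, since $|z(k)|\le1/2$. Under the stated conditioning, $G_i(x)$ and $|\alpha_i-\alpha_j|$ have densities at most $2$. Integrating gives the bounds. ∎

### A.6 Proof of Proposition 6

We may assume $m\ge1$. Until the last step, all probabilities are conditional on $\alpha_j=u\in(0,1)$ and on $\beta_j$.

Choose an affine basis $\mathcal B\subset\mathcal X_j$ for the affine hull of $\mathcal X_j$. By richness there are two further points $x_1,x_2\in\mathcal X_j\setminus\mathcal B$. Let $\ell$ be an affine function equal to $n_j$ on $\mathcal B$, and set
$$Z=\big(n_j(x_1)-\ell(x_1),\ n_j(x_2)-\ell(x_2)\big).$$
This is a linear function of $(n_j(x))_{x\in\mathcal X_j}$ with bounded coefficients, and it vanishes on affine functions. Hence $\|Z\|^2\le Cq_j(\mathcal X_j)$ and $\|Z\|\le CK$.

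Let $B=C_1\log K$ with $C_1$ large, and let $w=\min\{u,1-u,1/(2B)\}$. Let $Q$ be the supremum of $\mathbb P(Z\in\mathcal D)$ over discs $\mathcal D$ of radius one. We will show that
$$Q\le C/(mw).\tag{8}$$

**Step 1: items whose selection is certain.** Let $\Psi(s)=\mathbb P(\beta^\top x\le-s)$ for a prior draw $\beta$ and any unit vector $x$. The density of $\beta^\top x$ is symmetric and has a $1$-Lipschitz logarithm. By Lemma 8(d), $\Psi$ is log-concave. So for $s,a\ge0$ and $\lambda\ge1$,
$$\Psi(s+a)\ge e^{-a}\Psi(s),\qquad \Psi(s-a)\le e^a\Psi(s),\qquad \Psi(\lambda s)\le(2\Psi(s))^\lambda.$$
Define $0<s_-<s_+$ by $\Psi(s_-)=2m/N$ and $\Psi(s_+)=m/(2N)$.

Let $\mathcal G$ be the event that, for every $x$, at least $m$ items have $\beta_i^\top x\le-s_-$ and at most $m$ items have $\beta_i^\top x\le-s_+$. Chernoff's bound gives $\mathbb P(\mathcal G^c)\le Ce^{-cm}$.

Call $i$ *safe* at $x$ if $\beta_i^\top x\ge-s_-+2$, and *hopeless* at $x$ if $\beta_i^\top x\le-s_+-2$. On $\mathcal G$, safe items are selected and hopeless items are dropped. Indeed, dropping a safe item forces the selection of one with $b_i(x)\le-s_-+1$. Selecting a hopeless item forces dropping one with $b_i(x)>-s_+$. Both contradict Lemma 4(d).

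An item has *class 0* if it is safe at every $x\in\mathcal X$. It has *class* $l\in\{1,2\}$ if it is hopeless at $x_l$ and safe at every other type. For small $\varepsilon$, class 0 has probability at least $1-2e^2|\mathcal X|m/N\ge1/2$.

Fix $\lambda>1$ such that $\|x+x'\|\le2/\lambda$ for all distinct $x,x'\in\mathcal X$. An item hopeless at $x_l$ and not safe at some $x\ne x_l$ has $\beta^\top(x+x_l)\le-2s_-$. So for small $\varepsilon$, class $l$ has probability at least
$$e^{-2}\frac m{2N}-|\mathcal X|\Big(\frac{4m}N\Big)^\lambda\ge\frac{cm}N .$$

**Step 2: random swaps.** Using only the slopes, form as many disjoint pairs as possible, each with a *left* item of slope in $(u-w,u)$ and a *right* item of slope in $(u,u+w)$. A pair has *kind* $l$ if its two classes are $0$ and $l$, in either order. By Chernoff's bound, outside an event of probability $Ce^{-cmw}\le C/(mw)$, the event $\mathcal G$ holds and there are at least $cmw$ pairs of each kind.

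Condition on all slopes, on the unordered values of $(\gamma,\beta)$ within each pair of kind 1 or 2, and on all other parameters. The event just described is determined by this information; assume that it holds.

What remains is one independent fair bit for each such pair. Let the bit be $1$ if the left item has class 0, and let $\omega^l$ be the vector of bits of kind $l$.

At any $x\ne x_l$, both members of each pair of kind $l$ are selected. Swapping their values of $(\gamma,\beta)$ leaves $F$ unchanged on sets that contain both. So $\omega^l$ does not affect $S^*(x)$. Consequently $n_j$ is now fixed on $\mathcal B$, and $Z_l$ depends only on $\omega^l$.

**Step 3: re-optimization undoes at most half.** Take a configuration of the bits with $\rho_0\le BK$, and change $s$ bits of $\omega^l$ from $0$ to $1$. We claim that $Z_l$ increases by at least $s/2$.

Let $P$ and $P'$ be the right and left members of those $s$ pairs. The optimal sets at $x_l$ before and after the change have the form $A\cup P$ and $A'\cup P'$, where $A,A'$ avoid $P\cup P'$. Let $F,F'$ be the corresponding value functions.

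By Lemma 4(a), for every set $V$ of $K-s$ items avoiding $P\cup P'$,
$$F'(V\cup P')-F(V\cup P)=\text{const}+\sum_{i\in V}\psi(i),$$
where
$$\psi(i)=\frac1{2K}\Big(\sum_{k\in P'}|\alpha_i-\alpha_k|-\sum_{k\in P}|\alpha_i-\alpha_k|\Big),\qquad|\psi(i)|\le\frac{sw}K.$$
Let $h=|A\setminus A'|$. Optimality of $A'\cup P'$ gives $F(A\cup P)-F(A'\cup P)\le2hsw/K$. Lemma 4(b) then yields $h^2\le Bhsw$, so $h\le s/2$. The count $n_j(x_l)$ increases by at least $s-h$, which proves the claim.

Fix a unit disc $\mathcal D$. Let $\mathcal A_l$ be the set of values of $\omega^l$ that occur in some configuration with $Z\in\mathcal D$ and $\rho_0\le BK$. By the claim, comparable elements of $\mathcal A_l$ differ in at most four bits. So $\mathcal A_l$ is a union of five antichains, and Lemma 8(c) bounds its probability by $C/\sqrt{mw}$. Since $\omega^1$ and $\omega^2$ are independent, removing the conditioning of Step 2 gives
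$$\mathbb P(Z\in\mathcal D,\ \rho_0\le BK)\le C/(mw).\tag{9}$$

**Step 4: removing the condition on $\rho_0$.** Let $\zeta=K^{-3}$. By Lemma 4(c), resampling $\gamma_i$ moves $Z$ by at most $C$. The resampled vector has the law of $Z$ and does not depend on the original $\gamma_i$. A disc of radius $C$ is covered by a bounded number of unit discs, so Lemma 5 gives
$$\mathbb E\frac{\mathbf 1\{Z\in\mathcal D\}}{G_i(x)\vee\zeta}\le CQ\log K .$$
Summing over $i$ and $x$ and applying Markov's inequality,
$$\mathbb P(Z\in\mathcal D,\ \rho_0>BK)\le CN\zeta+\frac{CNQ\log K}{BK}\le\frac C{K^2}+\frac Q2$$
for large $C_1$. Adding (9) and taking the supremum over $\mathcal D$ proves (8).

**Step 5: integration.** Cover the range of $Z$ by unit discs centered at integer points. Then (8) gives
$$\mathbb E\Big[\frac1{1+q_j(\mathcal X_j)}\,\Big|\,\alpha_j=u,\beta_j\Big]\le\min\Big\{1,\frac{C\log K}{mw}\Big\}.$$
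The integral of the right side over $u\in(0,1)$ is at most $C\log^2K/m$. ∎

### A.7 Proof of Proposition 7

Assume $m\ge1$. Rotation invariance of the $\beta_i$ shows that $\nu$ does not depend on $x$. The density of $b_i(x)$ has a $1$-Lipschitz logarithm, so its distribution function $H$ satisfies
$$H(\tau-\eta)\ge e^{-\eta}H(\tau)\qquad(\eta\ge0).\tag{10}$$

By (10) and Lemma 5, the probability $\mathbb P(i\text{ is dropped}\mid\alpha_i=u)$ varies over $u\in[0,1]$ by a factor of at most $e^{1/2}$. Its average is $m/N$, so it never exceeds $2m/N$. Hence $\nu$ is $2m$-Lipschitz.

For the variance, resample $\theta_i$. By Lemma 4(c), $f(u,x)$ changes by at most $2$, and it can change only in two cases.

In the first case, $i$ is dropped before or after resampling. This has probability at most $2m/N$.

In the second case, $i$ is selected both times and the optimal set changes by one exchange, in which some item $k$ enters. By Lemma 4(a), resampling changes the difference between the values of these two sets by at most $1/K$. So in the original instance, $k$ is dropped and $G_k(x)\le1/K$. By (10) and Lemma 5, the probability that such a $k$ exists is at most
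$$\sum_k\mathbb E\big[H(\tau_k(x))-H(\tau_k(x)-1/K)\big]\le\frac1K\sum_k\mathbb EH(\tau_k(x))=\frac mK .$$

Lemma 8(b) now gives $\operatorname{Var}f(u,x)\le2N(2m/N+m/K)\le Cm$. ∎

## Appendix B Supporting Lemmas

**Lemma 8.** *We use the following published results.*

*(a) (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11.) Fix an item $j$ and $\eta\in(0,1)$. With probability at least $1-\eta$, for all $t$,*
$$\|\hat\theta_{t,j}-\theta_j\|_{V_{t,j}}\le\|\theta_j\|+\sqrt{2\log(1/\eta)+\log\det V_{t,j}}.$$
*Moreover, deterministically,*
$$\sum_{t\le T:\,j\in S_t}\min\big\{1,\|\phi(X_t,\sigma_t(j))\|^2_{V_{t,j}^{-1}}\big\}\le2\log\det V_{T+1,j}.$$
*Here $\|\phi\|^2\le3$, so $\log\det V_{T+1,j}\le CL$, and removing the minimum costs a factor of at most $3$.*

*(b) (Efron–Stein; Boucheron et al., 2013, Theorem 3.1.) Let $f$ be a square-integrable function of independent variables, and let $f^{(i)}$ be its value after resampling the $i$-th. Then $\operatorname{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$.*

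*(c) (Sperner; see Erdős, 1945.) An antichain in $\{0,1\}^M$ has at most $\binom M{\lfloor M/2\rfloor}\le2^M/\sqrt M$ elements.*

*(d) (Prékopa, 1973.) Marginals of a log-concave density are log-concave, and so are their distribution functions.*
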